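\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rl}{r_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Certifiable Robustness of Deep Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

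\begin{abstract}
A wide ReLU network with $d$ inputs and independent Gaussian weights keeps its sign on a ball of radius of order $d^{-1/2}$ around a given unit input. In this paper, we determine how much of this ball can be certified in polynomial time by an algorithm that reads all the weights. For width $m$ and depth $L$ up to a small power of $m$, the answer is $\min\{d^{-1/2},(mL^2)^{-1/4}\}$, up to factors $m^{o(1)}$. A spectral verifier attains this radius, and no efficient verifier does better if the continuous learning with errors problem is hard, an assumption implied by the quantum hardness of worst-case lattice problems. Networks thus fall into two regimes, separated by $d=L\sqrt m$: in one, verification is asymptotically exact; in the other, every efficient method misses the true radius by a polynomial factor. At depth $o(\log m)$, we also show that the product of the spectral norms is essentially the best Lipschitz bound that can be certified, and that the obstruction survives any training that keeps the weights close to their initialization.
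\end{abstract}

\noindent\textbf{MSC codes}: 68T07, 68Q17, 60B20, 68Q87.

\section{Introduction}

Small perturbations of the input can change the prediction of a neural network \cite{szegedy}, and the failure of an attack does not show that no such perturbation exists. This has led to the design of \emph{verifiers}, algorithms that read the weights and prove that the prediction is constant on a ball. The efficient ones use linear or semidefinite relaxations \cite{wong,weng,raghunathan} or bounds on the Lipschitz constant \cite{fazlyab}. The radius they certify is often much smaller than the radius at which attacks succeed. For layerwise relaxations, this is known as the \emph{convex relaxation barrier} \cite{salman}.

It is natural to ask whether the loss comes from the relaxations in use, or whether every efficient algorithm must incur it. In the worst case the answer is known. Exact verification is NP-hard \cite{katz}, the distance to the nearest adversarial example is hard to approximate \cite{weng}, and similar results hold for the Lipschitz constant \cite{virmaux,jordan}. These proofs encode combinatorial problems in specially built networks, so they leave open the complexity of verifying a \emph{typical} network.

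The standard model of a typical network has independent Gaussian weights, and its actual robustness is well understood. At fixed depth, one gradient step finds an adversarial example at relative distance $O(d^{-1/2})$, where $d$ is the input dimension \cite{ds,bcgt,bbc,mw}; see \cite{dm} for convolutional networks. Lower bounds of the same order hold in the infinite-width limit \cite{dkl}, and the Lipschitz constant is of order $\sqrt d$ up to a logarithm of the width \cite{geuchen}. The width is almost irrelevant in these results. However, they bound probabilities over the draw of the weights, and give no way to check that a particular draw is robust. We show that for this second task the width and the depth are decisive.

\subsection*{Our approach}

We use the high-frequency part of the spectrum of the ReLU. Because of its kink, the ReLU has Fourier amplitude $\nu^{-2}$ at frequency $\nu$. On a ball of radius $r$, an oscillation of frequency somewhat above $1/r$ along a secret direction can be hidden from all efficient algorithms. In a random network of width $m$ and depth $L$, the contributions of the $mL$ neurons at this frequency have unrelated signs and mostly cancel. If the signs were aligned, they would produce a spike of height about $L\sqrt m\,r^2$. A verifier cannot exclude the spike, which is tall enough to change the prediction once $r$ exceeds
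\begin{equation}\label{rc}
r_c=(mL^2)^{-1/4}.
\end{equation}
Our contributions are the following.
\begin{enumerate}[itemsep=2pt]
\item We give a deterministic polynomial-time verifier that certifies the radius $\min\{d^{-1/2},r_c\}$ up to logarithmic factors. When $d\ge L\sqrt m\log^{20}m$, it certifies a fraction $1-o(1)$ of the true radius.
\item Under a standard lattice assumption, we prove that no polynomial-time verifier certifies the radius $m^{\varepsilon}r_c$. The two results match in the exponents of both width and depth.
\item The lower bound comes from a construction that plants an adversarial example at distance barely above $r_c$, with weights that cannot be told apart from the usual Gaussian initialization.
\item We deduce a tight lower bound for certified Lipschitz constants, and extend both lower bounds to networks trained close to their initialization.
\end{enumerate}

\subsection*{Comparison with the existing literature}

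The closest work is that of Goldwasser, Kim, Vaikuntanathan and Zamir \cite{gkvz}, who observed that undetectable backdoors obstruct the certification of robustness. Against an observer who sees the weights, they plant backdoors in two models with one hidden layer: random Fourier features, using continuous learning with errors (CLWE), and random ReLU features, using sparse PCA. We treat deep ReLU networks in which every layer is Gaussian, and we find the radius at which the obstruction begins. To our knowledge, matching upper and lower bounds on the certifiable radius of a random network were not known at any depth.

Several of our tools come from elsewhere. Hardness of certification was derived from undetectable planting in \cite{wbp,bkw}. CLWE was introduced in \cite{brst}. The correlation of its samples with a halfspace or a shifted ReLU underlies the hardness results for agnostic learning in \cite{tiegel,dkr}, and our Lemma~\ref{lem:neuron} is a version of that computation localized to a small ball. The new step is to plant one secret in all layers, so that their effects add up while the null law remains exactly Gaussian. For this we use Gaussian conditioning, which \cite{mw} applied to the analysis of attacks, as a way of sampling the weights.

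On the algorithmic side, the approximate linearity of random ReLU networks near an input is the main theme of \cite{bbc}. The separation of neurons with small pre-activation from a sparse set of exceptions appears in \cite{als}. Those arguments use union bounds over exponentially many points or sets. We replace them by conditions that can be checked efficiently, one of which is the spectral certificate for the $2\to4$ norm of a random matrix \cite{barak}.

\section{Background and notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Limits are taken as $m\to\infty$, with $d$ and $L\ge1$ depending on $m$. We assume throughout that $m^{1/K}\le d\le m^K$ for a fixed $K$. The positive constants $c,C$ depend at most on $K$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The symbols $o_\P,O_\P,\Omega_\P,\Theta_\P$ denote orders in probability.

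\subsection{Random ReLU networks}

Let $\sigma(t)=t_+=\max\{t,0\}$. Given $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $a\in\R^m$, set
\[
h_0(x)=x,\qquad z_\ell(x)=W_\ell h_{\ell-1}(x),\qquad h_\ell(x)=\sqrt{2/m}\,\sigma(z_\ell(x)),\qquad f(x)=\ip{a}{h_L(x)} .
\]
The network is \emph{random} if all weights are independent $\cN(0,1)$ variables. Fix a unit vector $x_0$. The \emph{robust radius} of $f$ is
\[
r_*=\inf\{|v| : f(x_0+v)f(x_0)\le0\}.
\]
Put $t_\ell=z_\ell(x_0)$ and $D_\ell=\mathrm{diag}(\ind\{t_{\ell i}>0\})$. The Jacobians between layers at $x_0$ are given by $J_{\ell,\ell}=I$ and $J_{\ell,\ell'}=\sqrt{2/m}\,D_\ell W_\ell J_{\ell-1,\ell'}$ for $\ell>\ell'\ge 0$. We write $\nabla=J_{L,0}^\top a$ for the gradient at $x_0$, and $\rl=|f(x_0)|/|\nabla|$ for the robust radius of the linearization of $f$.

The deviation of a neuron from its linearization is described by the \emph{kink function}
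\begin{equation}\label{kink}
\kappa(t,y)=\sigma(t+y)-\ind\{t>0\}(t+y),\qquad 0\le\kappa(t,y)\le(|y|-|t|)_+ ,
\end{equation}
which is $1$-Lipschitz in $y$.

\subsection{Verifiers and the lattice assumption}

Algorithms may be randomized and may use polynomial advice. We adopt the usual convention for CLWE that they operate on real numbers and can sample Gaussian variables.

\begin{definition}
A \emph{verifier} reads the weights and outputs a number $\hat r$ such that $\hat r\le r_*$ for \emph{every} choice of the weights. A \emph{Lipschitz certifier} outputs, for every choice of the weights, an upper bound on the Lipschitz constant of $f$. A randomized algorithm may violate these requirements with probability $o(1)$, uniformly in the weights.
\end{definition}

A CLWE sample in dimension $n$ is a pair $(y,\varphi)\in\R^n\times(\R/2\pi\mathbb Z)$ with $y\sim\cN(0,I_n)$. In the \emph{null} case, $\varphi$ is uniform and independent of $y$. In the \emph{planted} case,
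\[
\varphi=\omega\ip{y}{s}+\xi \pmod{2\pi},\qquad \omega=6\sqrt n ,
\]
where $\xi\sim\cN(0,1)$ is independent noise and the secret $s$ is a uniform unit vector shared by all samples. Given $s$, the samples are independent.

\begin{assumption}\label{ass}
For every polynomial-time algorithm that receives polynomially many samples, the difference between its acceptance probabilities in the null and planted cases tends to zero as $n\to\infty$.
\end{assumption}

In the normalization of \cite{brst}, this is $\mathrm{CLWE}_{\beta,\gamma}$ with $\beta=(2\pi)^{-1/2}$ and $\gamma=6\sqrt{n/(2\pi)}$. It is proved there that, if $\beta\in(0,1)$, $\gamma\ge2\sqrt n$ and $\gamma/\beta$ is polynomially bounded, then the worst-case lattice problems GapSVP and SIVP with approximation factor $\tilde O(n/\beta)$ reduce to $\mathrm{CLWE}_{\beta,\gamma}$ in quantum polynomial time. See \cite{gvv} for classical reductions from learning with errors.

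\section{Main results}

Our first result identifies the largest radius that can be certified efficiently. Recall $r_c$ from \eqref{rc}.

\begin{theorem}\label{thm:main}
Consider a random network of depth $L\le m^{1/300}$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item We have $r_*=\Omega_\P(d^{-1/2})$ and $\rl=\Theta_\P(d^{-1/2})$.
\item There is a deterministic polynomial-time verifier whose output satisfies
\[
\hat r=(1+o_\P(1))\min\{\rl,\ r_c/\log^8m\}.
\]
\item Under Assumption~\ref{ass}, for every $\varepsilon>0$, every polynomial-time verifier satisfies $\hat r\le m^\varepsilon r_c$ w.h.p. This part holds for all $L\le m^{1/7}$.
\end{enumerate}
Furthermore, there are two regimes.
\begin{itemize}[leftmargin=*]
\item \textbf{Certifiable.} If $d\ge L\sqrt m\log^{20}m$, then the verifier in \textnormal{(b)} satisfies $\hat r/r_*\to1$ in probability.
\item \textbf{Uncertifiable.} If $d\le Lm^{1/2-\eta}$ for a fixed $\eta>0$ and Assumption~\ref{ass} holds, then for every $\varepsilon>0$ every polynomial-time verifier satisfies, w.h.p.,
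\[
\hat r/r_*\le m^\varepsilon\big(d/(L\sqrt m)\big)^{1/2}\le m^{\varepsilon-\eta/2}.
\]
\end{itemize}
\end{theorem}

Table~\ref{tab} summarizes the two regimes.

\begin{table}[h]
\centering
\caption{True and certifiable radius, up to factors $m^{o(1)}$, under Assumption~\ref{ass}.}\label{tab}
\medskip
\begin{tabular}{l|cc}
 & true radius & best radius certified in polynomial time\\ \hline
$d>L\sqrt m$ & $d^{-1/2}$ & $d^{-1/2}$\\
$d<L\sqrt m$ & at least $d^{-1/2}$ & $m^{-1/4}L^{-1/2}$
\end{tabular}
\end{table}

Part (c) rests on our second result, which needs no hardness assumption.

\begin{theorem}\label{thm:plant}
Suppose that the integer $n$ and the radius $r$ satisfy
\begin{equation}\label{range}
\log^2m\le n\le\min\{d-1,\,m^{1/200}\},\qquad n^2r_c\le r\le n^{-20}L^{-2}.
\end{equation}
There is an algorithm, running in time polynomial in $m$, that turns $mL$ CLWE samples in dimension $n$ into the weights of a network with the following properties.
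\begin{itemize}[leftmargin=*]
\item \textbf{Null case.} The weights are independent $\cN(0,1)$ variables.
\item \textbf{Planted case.} For a vector $v$ of norm $r$, which is a fixed linear image of the secret, w.h.p.
\[
f(x_0+v)\ge\frac cn\Big(\frac r{r_c}\Big)^2,\qquad f(x_0-v)\le-\frac cn\Big(\frac r{r_c}\Big)^2 .
\]
\end{itemize}
\end{theorem}

The two spikes become very tall as $r$ grows, so moderate changes of the weights cannot remove them. Call \emph{$R$-lazy training} any polynomial-time algorithm that maps a random network to new weights such that, w.h.p., $|a'-a|\le R$ and $\|W'_\ell-W_\ell\|\le R$ for all $\ell$. The loss and the optimizer are arbitrary, and the data may be any fixed set of polynomial size. For comparison, the initial weight matrices have norm of order $\sqrt m$ when $d\le m$.

\begin{theorem}\label{thm:lazy}
Let Assumption~\ref{ass} hold, and let $d\le m$, $L=o(\log m)$ and $1\le R\le m^{1/2-\eta}$ for a fixed $\eta>0$. Consider the network produced by any $R$-lazy training, for instance the untrained network. For every $\varepsilon>0$:
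\begin{enumerate}[label=\textnormal{(\alph*)}]
\item every polynomial-time verifier outputs at most $m^{-1/4+\varepsilon}\sqrt R$ w.h.p.;
\item every polynomial-time Lipschitz certifier outputs at least $m^{1/2-\varepsilon}$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{remark}[The product of the norms is optimal]
In the setting of Theorem~\ref{thm:lazy}, the elementary Lipschitz bound $(2/m)^{L/2}|a|\prod_\ell\|W_\ell\|$ is $m^{1/2+o(1)}$ w.h.p. Hence no efficient method improves on it by a power of $m$. By contrast, for $m>d+2$ the true Lipschitz constant of the untrained network is at most $C^L\sqrt{d\log m}$ w.h.p.\ \cite{geuchen}.
\end{remark}

\begin{remark}[Sharpness]
By Theorem~\ref{thm:plant}, certifying the radius $n^2r_c$ is as hard as CLWE in dimension $n$. If CLWE requires time $\exp(n^{b})$ for some $b\in(0,1]$, we may take $n=\lceil(\log m)^{2/b}\rceil$. Parts (b) and (c) of Theorem~\ref{thm:main} then match up to a power of $\log m$.
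\end{remark}

\subsection{Idea of the proofs}

The proofs are in Appendix~\ref{app}. A perturbation of norm $r$ moves a typical pre-activation by about $r$. It therefore switches about $rmL$ neurons, and each of them deviates from its linearization by about $r$. The output has sensitivity about $m^{-1/2}$ to each neuron. The sum of the absolute values of these effects is $L\sqrt m\,r^2=(r/r_c)^2$. We show that this bound can be certified, and that the cancellation among its terms cannot.

For the lower bound, we first draw the pre-activations, their derivatives in $n$ input directions, and the sensitivities of the output. The derivatives are the CLWE vectors, and the CLWE phases bias the signs of the sensitivities. We then build weight matrices that approximately realize these data.

For the verifier, the difficulty is that switched neurons may switch others in later layers. Bounding this cascade one layer at a time would lose a factor exponential in $L$. We treat all layers together and show that a few spectral and entrywise conditions keep the whole cascade below the first-order bound.

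\section{Conclusions and future work}

Under Assumption~\ref{ass}, the gap between certified and true robustness is unavoidable for typical wide ReLU networks, and its onset is at $d=L\sqrt m$. Beyond this point, additional width or depth reduces the radius that can be certified, while the true radius remains at least of order $d^{-1/2}$. Our statements are asymptotic, and we have not tried to make the verifier practical. The following questions remain open.
\begin{itemize}
\item The exponents $1/300$ and $1/7$ limiting the depth come from the proofs. We do not know the certifiable radius of much deeper networks.
\item Beyond logarithmic depth, the product of the norms is superpolynomial in $m$. We do not know whether every efficient Lipschitz certifier loses a factor exponential in $L$.
\item Theorem~\ref{thm:lazy} says nothing about training that moves the weights by order $\sqrt m$, where the planted structure may be erased.
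\end{itemize}

\appendix
\section{Proofs}\label{app}

Section~\ref{A1} bounds the Jacobians of a random network and its true radius. Section~\ref{A2} proves Theorem~\ref{thm:plant}. Section~\ref{A3} constructs and analyzes the verifier. Section~\ref{A4} deduces Theorems~\ref{thm:main} and~\ref{thm:lazy}. Inequalities are asserted for all sufficiently large $m$.

Besides the scalar Chernoff and Bernstein inequalities, we use two standard facts. First, if $\Gamma$ is a standard Gaussian matrix with $q$ rows and $B$ is fixed, then Chevet's inequality and Gaussian concentration \cite{vershynin} give
\begin{equation}\label{chevet}
\P\big(\|\Gamma B\|>C(\sqrt q\,\|B\|+\|B\|_F)+x\|B\|\big)\le e^{-x^2/2},\qquad x\ge0 .
\end{equation}
Second, if $X_i$ are independent positive semidefinite $q\times q$ matrices with $\|X_i\|\le\Lambda$, then the matrix Chernoff bound \cite{tropp} gives
\begin{equation}\label{chernoff}
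\P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le q\,2^{-x/\Lambda}\qquad\text{for } x\ge6\Big\|\sum_i\E X_i\Big\| .
\end{equation}

\subsection{Jacobians and the true radius}\label{A1}

Here the network is random, and $\cF_\ell$ is the $\sigma$-algebra generated by $W_1,\dots,W_\ell$. The symmetry argument in the next proof is standard \cite{hn,bbc}.

\begin{lemma}\label{lem:jac}
Let $0\le\ell'\le\ell\le L\le m$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $v$ is an $\cF_{\ell'}$-measurable unit vector and $p\ge1$ is an integer, then $\E[|J_{\ell,\ell'}v|^{2p}\mid\cF_{\ell'}]\le e^{5p^2L/m}$. This holds for the Jacobians at any fixed point of $\R^d$.
\item If $V$ is an $\cF_{\ell'}$-measurable subspace of dimension at most $p=\lfloor m/L\rfloor$, then the restriction of $J_{\ell,\ell'}$ to $V$ has norm at most $2e^5$, with probability at least $1-e^{-3p}$.
\item If $L=o(m)$, then $\max_\ell\big||J_{\ell,0}v|^2-1\big|\to0$ in probability for each fixed unit vector $v$, at a rate independent of $v$.
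\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a standard Gaussian vector, $h\neq0$ and $|v'|=1$. Replacing $w$ by $-w$ preserves $\ip w{v'}^2$ and almost surely flips $\ind\{\ip wh>0\}$. These two variables are therefore independent. Consequently, given the earlier layers, each layer multiplies the squared norm of the propagated vector by a copy of $X=\frac2m\chi^2_B$, where $B\sim\mathrm{Bin}(m,\frac12)$. The only exception is when the hidden vector at the base point has vanished, and then the factor is zero. We have $\E X=1$, $\mathrm{Var}\,X=5/m$ and, by Hoeffding's lemma,
\[
\E X^p\le\E\Big(\frac{2B+4p}m\Big)^p\le\E\exp\Big(p\Big(\frac{2B}m-1\Big)+\frac{4p^2}m\Big)\le e^{5p^2/m}.
\]
This proves (a). For $p=\lfloor m/L\rfloor$, Markov's inequality gives $\P(|J_{\ell,\ell'}v|>e^5\mid\cF_{\ell'})\le e^{-5p}$. A union bound over a $\frac12$-net of the unit sphere of $V$, of size at most $5^p$, proves (b).

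For (c), if $h_\ell(x_0)=0$ then $D_\ell=0$ and $J_{\ell,0}=0$, so the exception has no effect. Thus $|J_{\ell,0}v|^2$ is a martingale with final variance $(1+5/m)^L-1\to0$, and Doob's inequality applies.
\end{proof}

\begin{proposition}\label{prop:true}
Let $L=o(m)$. Then $f(x_0)$ converges in law to $\cN(0,1)$ and $|\nabla|=\Theta_\P(\sqrt d)$. If also $dL\le m$, then $r_*=\Omega_\P(d^{-1/2})$.
\end{proposition}

\begin{proof}
For a unit vector $v$, the variable $\ip\nabla v$ is distributed as $|J_{L,0}v|$ times an independent standard Gaussian. By Lemma~\ref{lem:jac}(c), it converges in law to $\cN(0,1)$ uniformly in $v$. This applies to $f(x_0)=\ip\nabla{x_0}$ and to each coordinate of $\nabla$. By Markov's inequality, for fixed $x>0$, at least half of the coordinates exceed $x$ in modulus with probability at least $1-2x-o(1)$. Since also $\E|\nabla|^2=d$, we get $|\nabla|=\Theta_\P(\sqrt d)$.

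Now let $dL\le m$. Along a segment all pre-activations are piecewise linear, so the chain rule holds almost everywhere. Integrating the derivative, and using Minkowski's inequality and Lemma~\ref{lem:jac}(a) with $p=d$, we obtain
\[
\big(\E|f(x)-f(x')|^{2d}\big)^{1/(2d)}\le C\sqrt d\,|x-x'| .
\]
Take $2^{-i}r$-nets of the ball of radius $r$ around $x_0$, of size at most $(3\cdot2^i)^d$, starting with $\{x_0\}$ for $i=0$. Link each point to a nearest point of the previous net. The largest increment of $f$ along a link of level $i$ has $L^{2d}$ norm at most $(3\cdot2^i)^{1/2}C\sqrt d\,2^{-i}r$. Summing over $i$ gives $\E\sup_{|v|\le r}|f(x_0+v)-f(x_0)|\le C\sqrt d\,r$. Hence, for fixed $x>0$,
\[
\P(r_*<x/\sqrt d)\le\P(|f(x_0)|\le\sqrt x)+C\sqrt x\le C\sqrt x+o(1).\qedhere
\]
\end{proof}

\subsection{Planting a spike in all layers}\label{A2}

Assume \eqref{range}, and put $\nu=\omega/r$ and $\delta=n^2/\sqrt m$. Since $r_c\le r\le n^{-20}L^{-2}$ and $n\le m^{1/200}$, we have
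\begin{equation}\label{small}
L\le m^{1/6},\qquad r\ge m^{-1/3},\qquad L\sqrt r\le n^{-10},\qquad L\delta\le n^{-10}.
\end{equation}

\paragraph{Construction.}
In this subsection, $t_\ell$ and $D_\ell$ denote the objects defined below. Assign one CLWE sample $(y_{\ell i},\varphi_{\ell i})$ to each neuron. Draw independent standard Gaussians $t_{\ell i}$ and $\zeta_{\ell i}$. Independently for each neuron, set
\[
\beta_{\ell i}=\pm|\zeta_{\ell i}|\quad\text{with probabilities}\quad\tfrac12\big(1\pm\sin\varphi_{\ell i}\,\sin(\nu t_{\ell i})\big).
\]
Let $Z_\ell\in\R^{m\times(n+1)}$ have rows $(t_{\ell i},y_{\ell i})$, and let $D_\ell=\mathrm{diag}(\ind\{t_{\ell i}>0\})$. Define $Q_\ell$, $T_\ell$ and $u_\ell$ by
\[
\sqrt{2/m}\,D_\ell Z_\ell=Q_\ell T_\ell,\qquad u_\ell=D_\ell\beta_\ell/|D_\ell\beta_\ell| ,
\]
where $Q_\ell$ has $n+1$ orthonormal columns and $T_\ell$ is upper triangular with positive diagonal. In degenerate cases, use a fixed orthonormal frame for $Q_\ell$ and a fixed unit vector for $u_\ell$. Let $Q_0\in\R^{d\times(n+1)}$ be a fixed matrix with orthonormal columns, the first of which is $x_0$. Put $P_\ell=I-Q_\ell Q_\ell^\top$. Finally, draw independent standard Gaussian matrices $V_\ell$ of the same size as $W_\ell$, and set
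\begin{equation}\label{weights}
\begin{gathered}
\widetilde W_1=V_1,\qquad \widetilde W_\ell=u_\ell\beta_{\ell-1}^\top+(I-u_\ell u_\ell^\top)V_\ell\quad(\ell\ge2),\\
W_\ell=Z_\ell Q_{\ell-1}^\top+\widetilde W_\ell P_{\ell-1},\qquad a=\beta_L .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:null}
In the null case, the weights \eqref{weights} are independent standard Gaussians.
\end{lemma}

\begin{proof}
The phases are uniform, so all the $Z_\ell$, $\beta_\ell$ and $V_\ell$ are independent and standard Gaussian. We first go backward through the layers. Condition on all the $Z$'s, on $\beta_\ell,\dots,\beta_L$ and on $V_{\ell+1},\dots,V_L$. This fixes $u_\ell$, $a$ and $\widetilde W_{\ell+1},\dots,\widetilde W_L$, and leaves $\widetilde W_\ell$ standard Gaussian. Hence $a$, the $\widetilde W_\ell$ and the $Z_\ell$ are independent and standard Gaussian.

We now go forward. Condition on $a$ and on $(Z_{\ell'},\widetilde W_{\ell'})_{\ell'<\ell}$. This fixes $Q_{\ell-1}$ and $W_1,\dots,W_{\ell-1}$. The rows of $W_\ell$ are then independent centered Gaussian vectors with covariance $Q_{\ell-1}Q_{\ell-1}^\top+P_{\ell-1}=I$.
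\end{proof}

For the rest of the subsection we are in the planted case, and we condition on $s$. The triples $(t_{\ell i},y_{\ell i},\beta_{\ell i})$ are independent copies of a triple $(t,y,\beta)$. The pair $(t,y)$ is standard Gaussian and is independent of $|\beta|$. With $g=\ip ys$ and $c_0=\sqrt{2/(\pi e)}$,
\begin{equation}\label{cond}
\E[\beta\mid t,y]=c_0\sin(\omega g)\sin(\nu t).
\end{equation}

\begin{lemma}\label{lem:neuron}
Let $\mu=\E[\beta\kappa(t,rg)]$. Then
\[
\mu=\frac{1+o(1)}{2\pi\sqrt e\,\nu^2}=\Theta(r^2/n),\qquad \E[\beta\kappa(t,-rg)]=-\mu,\qquad \E[\beta^2\kappa(t,\pm rg)^2]\le Cr^3 .
\]
Moreover, $\big|\E[\beta\,\ind\{t>0\}(t,y)]\big|\le e^{-n}$.
\end{lemma}

\begin{proof}
We have $\E\sin(\omega g)=0$ and $\E[y\sin(\omega g)]=\omega e^{-\omega^2/2}s$. Since $\omega^2=36n$, the last claim follows from \eqref{cond}.

Put $X=t+rg$ and $X'=t-rg$. Almost surely,
\[
\kappa(t,rg)=\tfrac12|X|-\tfrac12\sgn(t)X,\qquad \sin(\omega g)\sin(\nu t)=\tfrac12\big(\cos(\nu X')-\cos(\nu X)\big).
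\]
The term $\sgn(t)X$ is affine in $g$, so it contributes $O(e^{-n})$ to $\mu$ by the two identities above. Given $X$, the variable $X'$ is Gaussian with variance $4r^2/(1+r^2)\ge2r^2$. Hence $|\E[\cos(\nu X')\mid X]|\le e^{-\omega^2}$, and
\[
\mu=-\tfrac{c_0}4\,\E\big[|X|\cos(\nu X)\big]+O(e^{-n}).
\]
Let $F(x)$ be $x$ times the density of $X\sim\cN(0,1+r^2)$. Three integrations by parts give
\[
\E\big[|X|\cos(\nu X)\big]=2\int_0^\infty F(x)\cos(\nu x)\,dx=-2F'(0)\nu^{-2}+O(\nu^{-3}).
\]
Since $F'(0)\to(2\pi)^{-1/2}$ and $e^{-n}=o(\nu^{-2})$, this proves the formula for $\mu$. The substitution $g\mapsto-g$ in \eqref{cond} gives the second claim. Finally, by \eqref{kink}, the second moment is at most $r^2\E[g^2\ind\{|t|\le r|g|\}]\le Cr^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
The construction takes polynomial time, and Lemma~\ref{lem:null} covers the null case. Let $v=Q_0(0,rs)$ and $x=x_0+v$. We prove the bound for $f(x)$. The bound for $f(x_0-v)$ follows from the same argument, with $rs$ and $\mu$ replaced by $-rs$ and $-\mu$.

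\emph{Step 1: the recursion.} Define $(\rho_\ell,v_\ell)\in\R\times\R^n$ by $(\rho_0,v_0)=(1,rs)$ and $(\rho_\ell,v_\ell)=T_\ell(\rho_{\ell-1},v_{\ell-1})$, taking $T_\ell=I$ in the degenerate case. Put
\[
e_\ell=h_\ell(x)-Q_\ell(\rho_\ell,v_\ell),\qquad w_\ell=W_\ell e_{\ell-1},\qquad k_\ell=\sigma(z_\ell(x))-D_\ell z_\ell(x),\qquad A_\ell=\ip{\beta_\ell}{e_\ell},
\]
with $e_0=0$ and $A_0=0$. Since $W_\ell Q_{\ell-1}=Z_\ell$, outside the degenerate case we have
\begin{equation}\label{rec}
z_\ell(x)=Z_\ell(\rho_{\ell-1},v_{\ell-1})+w_\ell,\qquad e_\ell=\sqrt{2/m}\,(D_\ell w_\ell+k_\ell).
\end{equation}
Let $\xi_\ell$ be the image under $V_\ell$ of the unit vector along $P_{\ell-1}e_{\ell-1}$, or of a fixed unit vector if $P_{\ell-1}e_{\ell-1}=0$. That unit vector depends only on the $Z$'s, the $\beta$'s and $V_1,\dots,V_{\ell-1}$. Hence $\xi_\ell$ is standard Gaussian and independent of the $Z$'s and $\beta$'s. Let $\bar Z_\ell=[Z_\ell,\xi_\ell]$, which is a standard Gaussian $m\times(n+2)$ matrix. By \eqref{weights},
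\begin{equation}\label{w}
w_\ell=\bar Z_\ell\,\bar e_{\ell-1}+\gamma_\ell u_\ell,\qquad \gamma_\ell=\ip{\beta_{\ell-1}}{P_{\ell-1}e_{\ell-1}}-|P_{\ell-1}e_{\ell-1}|\ip{u_\ell}{\xi_\ell},
\end{equation}
where $\gamma_1=0$ and $\bar e_{\ell-1}=(Q_{\ell-1}^\top e_{\ell-1},|P_{\ell-1}e_{\ell-1}|)$ has the same norm as $e_{\ell-1}$.

\emph{Step 2: a good event.} Write $g_{\ell i}=\ip{y_{\ell i}}s$. W.h.p.\ the following hold for all $\ell$.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=1pt]
\item The rows of $\bar Z_\ell$ have norm at most $n$, $\|\beta_\ell\|_\infty\le n$, and $|\ip{u_\ell}{\xi_\ell}|\le n$.
\item $\|\frac2m\bar Z_\ell^\top D_\ell\bar Z_\ell-I\|_F\le\delta$, $\big|\frac2m|D_\ell\beta_\ell|^2-1\big|\le\delta$, and $|Z_\ell^\top D_\ell\beta_\ell|\le n\sqrt m$.
\item At most $4nrm$ indices $i$ satisfy $|t_{\ell i}|\le2nr$.
\item $|\sum_i\beta_{\ell i}\kappa(t_{\ell i},rg_{\ell i})-m\mu|\le m\mu/n$.
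\end{enumerate}
Indeed, (E1) follows from Gaussian tails and $n\ge\log^2m$, and (E3) from Chernoff's bound. For (E2), each entry of $\bar Z_\ell^\top D_\ell\bar Z_\ell$, $|D_\ell\beta_\ell|^2$ and $Z_\ell^\top D_\ell\beta_\ell$ is a sum of $m$ independent variables with bounded subexponential norm. By Bernstein's inequality, w.h.p.\ all these entries are within $C\sqrt{m\log m}$ of their means. The means are $\frac m2I$, $\frac m2$ and, by Lemma~\ref{lem:neuron}, a vector of norm at most $me^{-n}$. Finally, by Lemma~\ref{lem:neuron} and Chebyshev's inequality, (E4) fails for some $\ell$ with probability at most $CLn^4/(mr)=o(1)$.

We work on this event, which excludes the degenerate cases. Write $T_\ell^\top T_\ell=I+\Delta$, so that $\|\Delta\|_F\le\delta$, $\|T_\ell^{-1}\|\le2$ and $T_\ell^\top-T_\ell^{-1}=\Delta T_\ell^{-1}$. The matrix $T_\ell^{-1}$ is upper triangular, and $|b-1|\le|b-1/b|$ for $b>0$. Comparing the entries on and below the diagonal gives $\|T_\ell-I\|_F\le2\delta$. So $T_\ell\cdots T_1$ is upper triangular and within $4L\delta$ of $I$. Triangularity implies that $v_\ell$ depends on $(\rho_0,v_0)$ only through $v_0$, and therefore
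\begin{equation}\label{coef}
|\rho_\ell-1|\le8L\delta,\qquad |v_\ell-rs|\le4L\delta r .
\end{equation}
From (E1) and (E2) we also get
\begin{equation}\label{orth}
|Q_\ell^\top\beta_\ell|\le Cn,\qquad |\bar Z_\ell^\top u_\ell|\le Cn,\qquad \|u_\ell\|_\infty\le Cn/\sqrt m .
\end{equation}

\emph{Step 3: the layers add up.} Let $H=\sqrt{2m}\,\mu=\Theta(\sqrt m\,r^2/n)$. We prove by induction that
\begin{equation}\label{ind}
|e_\ell|\le\ell n^2r^{3/2},\qquad |A_\ell-\ell H|\le\ell H/2 .
\end{equation}
All error terms below are uniform in $\ell$. Assume \eqref{ind} for $\ell-1$. By \eqref{small}, $n|e_{\ell-1}|/H\le CLn^4/\sqrt{mr}=o(1)$. Hence \eqref{w}, \eqref{orth} and (E1) give
\begin{equation}\label{pass}
\gamma_\ell=A_{\ell-1}+o(H),\qquad \ip{u_\ell}{w_\ell}=A_{\ell-1}+o(H).
\end{equation}
In particular, $|\gamma_\ell|/\sqrt m\le CLr^2/n\le r^{3/2}$. It follows that
\[
\|w_\ell\|_\infty\le n|e_{\ell-1}|+Cnr^{3/2}\le CLn^3r^{3/2}\le Crn^{-7}.
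\]
Together with \eqref{rec} and \eqref{coef}, this shows that
\[
z_{\ell i}(x)=\rho_{\ell-1}(t_{\ell i}+rg_{\ell i}+\eta_i),\qquad k_{\ell i}=\rho_{\ell-1}\,\kappa(t_{\ell i},rg_{\ell i}+\eta_i),\qquad |\eta_i|\le Crn^{-7}.
\]
By \eqref{kink} and (E1), both $k_{\ell i}$ and $\kappa(t_{\ell i},rg_{\ell i})$ vanish unless $|t_{\ell i}|\le2nr$. By (E3), we deduce that $|k_\ell|\le Cnr\sqrt{nrm}$. Using also (E4) and the Lipschitz property of $\kappa$,
\begin{equation}\label{gain}
\ip{\beta_\ell}{k_\ell}=\rho_{\ell-1}\Big(\sum_i\beta_{\ell i}\kappa(t_{\ell i},rg_{\ell i})+O(mr^2n^{-5})\Big)=(1+o(1))\,m\mu .
\end{equation}
Now \eqref{rec}, \eqref{w} and (E2) yield
\[
|e_\ell|\le(1+\delta)|e_{\ell-1}|+\sqrt{2/m}\,(|\gamma_\ell|+|k_\ell|)\le|e_{\ell-1}|+(L\delta n^2+Cn^{3/2})r^{3/2}\le|e_{\ell-1}|+n^2r^{3/2}.
\]
By \eqref{pass}, \eqref{gain} and $\delta|A_{\ell-1}|\le2L\delta H=o(H)$,
\[
A_\ell=\sqrt{2/m}\,|D_\ell\beta_\ell|\ip{u_\ell}{w_\ell}+\sqrt{2/m}\,\ip{\beta_\ell}{k_\ell}=A_{\ell-1}+(1+o(1))H .
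\]
This proves \eqref{ind}. Finally,
\[
f(x)=A_L+\ip{Q_L^\top\beta_L}{(\rho_L,v_L)}\ge LH/2-Cn .
\]
Here $LH\ge c(r/r_c)^2/n\ge cn^3$, so the term $Cn$ is negligible.
\end{proof}

\subsection{The verifier}\label{A3}

Assume $L\le m^{1/300}$, and let $t_\ell=z_\ell(x_0)$ again. Index the $N=mL$ neurons by $j$, and stack the vectors of all layers into vectors in $\R^N$. Define $G\in\R^{N\times d}$, $M\in\R^{N\times N}$ and $b\in\R^N$ by their blocks
\[
G_\ell=W_\ell J_{\ell-1,0},\qquad M_{\ell\ell'}=\sqrt{2/m}\,W_\ell J_{\ell-1,\ell'}\quad(\ell'<\ell),\qquad b_\ell=\sqrt{2/m}\,J_{L,\ell}^\top a ,
\]
with $M_{\ell\ell'}=0$ for $\ell'\ge\ell$. For $x=x_0+v$, put $k_j=\kappa(t_j,z_j(x)-t_j)$. Unrolling the identity $h_\ell(x)=\sqrt{2/m}\,(D_\ell z_\ell(x)+k_\ell)$ gives the exact formulas
\begin{equation}\label{exact}
z(x)=t+Gv+Mk,\qquad f(x)=f(x_0)+\ip\nabla v+\ip bk .
\end{equation}

Set
\[
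\lambda=\log^4m,\qquad \tau=r_c/\lambda^2,\qquad \theta=m^{-1/10},\qquad r_0=\min\{\tau,\sqrt{\lambda/d}\},
\]
and note that
\begin{equation}\label{tau}
N\tau^2=\sqrt m\,\lambda^{-4},\qquad N\tau^3=m^{1/4}L^{-1/2}\lambda^{-6}.
\end{equation}
A \emph{level} is one of $\theta$, $\infty$, or the numbers $2^i\tau<2$ with $i\ge0$. For a level $\alpha$, let $\bar\alpha=\min\{\alpha,1\}$ and $U(\alpha)=\{j:|t_j|\le\alpha\}$. We abbreviate $U=U(\theta)$. Sets used as subscripts select rows, columns or coordinates. Let $\Sigma_\ell=J_{\ell-1,0}^\top J_{\ell-1,0}$. For a neuron $j$ in layer $\ell$, let $g_j$ be the $j$th row of $G$, and regard $Y_j=g_jg_j^\top-\Sigma_\ell$ as a vector in $\R^{d^2}$. The verifier performs four tests.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,itemsep=2pt]
\item For each level $\alpha$: $|U(\alpha)|\le\lambda N\bar\alpha$ and $r_0^2\|G_{U(\alpha)}\|^2\le\lambda N\bar\alpha\tau^2$.
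\item For each layer $\ell$: $r_0^4\big(\|\sum_{j\text{ in layer }\ell}Y_jY_j^\top\|+m\|\Sigma_\ell\|^2\big)\le\lambda^3$.
\item All entries of $M$ and $b$ have modulus at most $\sqrt{\lambda/m}$. Moreover, $\|M\|^2\le\lambda L^3$ and $\|M_{UU}\|^2\le\lambda L^2\theta$.
\item For all $j\ne j'$: $|\ip{M_{jU}}{M_{j'U}}|\le\lambda L\sqrt{\theta/m}$.
\end{enumerate}
The tests take polynomial time, since a bound on an operator norm amounts to the positive semidefiniteness of an explicit matrix.

\begin{proposition}\label{prop:sound}
There is an absolute constant $m_0$ such that, for $m\ge m_0$, every network that passes \textnormal{(T1)--(T4)} satisfies
\[
|f(x_0+v)-f(x_0)-\ip\nabla v|\le1/\lambda\qquad\text{for all }|v|\le r_0 .
\]
\end{proposition}

\begin{proof}
Fix $v$, and put $y=Gv$ and $e=Mk$. Define
\[
p_j=|y_j|\,\ind\{|y_j|>|t_j|/2\},\qquad q_j=|e_j|\,\ind\{|e_j|>|t_j|/2\}.
\]
By \eqref{kink} and \eqref{exact}, $0\le k_j\le p_j+q_j$. The vector $p$ accounts for the direct effect of $v$, and $q$ for the cascade.

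\emph{Step 1: the direct effect.} By Cauchy--Schwarz and (T1), the sum of $p_j$ over $U(\tau)$ is at most $\lambda N\tau^2$. Elsewhere we use $p_j\le2y_j^2/|t_j|$. By (T1), each dyadic shell $U(\alpha)\setminus U(\alpha/2)$ contributes at most $4\lambda N\tau^2$, and the neurons with $|t_j|>1$ contribute at most $2\lambda N\tau^2$. There are at most $\log m$ shells, so \eqref{tau} gives
\begin{equation}\label{p1}
\|p\|_1\le\sqrt m/(2\lambda^2).
\end{equation}
Since $y_j^2=\ip{Y_j}{vv^\top}+v^\top\Sigma_\ell v$, test (T2) gives $\|p\|_4^4\le\|y\|_4^4\le2L\lambda^3$. By H\"older's inequality,
\[
|p|^2\le\|p\|_1^{2/3}\|p\|_4^{4/3}\le E,\qquad\text{where } E=N^{1/3}.
\]
Outside $U$, the nonzero entries of $p$ and $q$ exceed $\theta/2$. As $\theta^{-2}\le\theta E$, we obtain
\begin{equation}\label{pout}
\|p_{U^c}\|_1\le16L\lambda^3\theta^{-3}\le m^{7/20},\qquad |p_{U^c}|^2\le8L\lambda^3\theta^{-2}\le8L\lambda^3\theta E .
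\end{equation}

\emph{Step 2: the cascade.} Let $q^{\le\ell}$ be $q$ with the entries in layers beyond $\ell$ set to zero. We prove by induction that $|q^{\le\ell}|^2\le N\tau^3$. This holds for $\ell=1$, because $e$ vanishes on the first layer. Assume it for $\ell$, and let $k'=k^{\le\ell}$. Since $M$ is strictly block triangular, $e=Mk'$ on the first $\ell+1$ layers. Since $N\tau^3\le m^{1/4}\le E$,
\[
|k'|^2\le4E,\qquad \|k'_{U^c}\|_1\le m^{7/20}+2N\tau^3/\theta\le3m^{7/20}.
\]
By (T3), the coordinates of $k'$ outside $U$ contribute at most $3\sqrt\lambda\,m^{-3/20}\le\theta/4$ to each entry of $Mk'$.

Let $S$ be the support of $q^{\le\ell+1}$ outside $U$. For $j\in S$ we have $q_j>\theta/2$, and therefore $|\ip{M_{jU}}{k'_U}|\ge q_j/2$. The diagonal entries of $M_{SU}M_{SU}^\top$ are at most $|U|\lambda/m\le\lambda^2L\theta$. By Gershgorin's theorem and (T4),
\[
|q_S|^2\le4\|M_{SU}\|^2|k'|^2\le16E\Big(\lambda^2L\theta+|S|\,\lambda L\sqrt{\theta/m}\Big).
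\]
Moreover, $|S|\le4|q_S|^2/\theta^2$. So the second term on the right is at most $64\lambda L^{4/3}m^{-1/60}|q_S|^2\le|q_S|^2/2$, and
\[
|q_S|^2\le32\lambda^2L\theta E .
\]
For the coordinates in $U$, we have
\[
|q^{\le\ell+1}_U|\le\|M_{UU}\|\,|k'|+\|M\|\,\big(|p_{U^c}|+|q_S|\big).
\]
Combining these bounds with (T3) and \eqref{pout},
\[
|q^{\le\ell+1}|^2\le C\lambda^4L^4\theta E=C\lambda^{10}L^{29/6}m^{-1/60}\cdot N\tau^3\le N\tau^3 ,
\]
because $L^{29/6}m^{-1/60}\le m^{-1/1800}$. This completes the induction.

\emph{Step 3: conclusion.} Treating $U(\tau)$ and its complement separately,
\[
\|q\|_1\le\sqrt{|U(\tau)|}\,|q|+2|q|^2/\tau\le(\sqrt\lambda+2)N\tau^2\le\sqrt m/(2\lambda^2).
\]
With \eqref{p1} and (T3), this gives $|\ip bk|\le\sqrt{\lambda/m}\,\|k\|_1\le1/\lambda$. The claim follows from \eqref{exact}.
\end{proof}

\begin{proposition}\label{prop:complete}
A random network passes \textnormal{(T1)--(T4)} w.h.p.
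\end{proposition}

\begin{proof}
Each conditional estimate below is applied on the event that the bounds already obtained hold for the variables being conditioned on.

\emph{Preliminary bounds.} By Lemma~\ref{lem:jac}(c), w.h.p.\ $|h_\ell(x_0)|\ge\frac12$ for all $\ell$. Given $\cF_{\ell-1}$, the entries of $t_\ell$ are independent centered Gaussians with variance $|h_{\ell-1}(x_0)|^2$. Let $U_\ell(\alpha)$ be the part of $U(\alpha)$ in layer $\ell$. Since $m\tau\ge m^{2/3}$, Chernoff's bound gives $|U_\ell(\alpha)|\le4m\bar\alpha$ for all layers and levels, w.h.p.

We apply Lemma~\ref{lem:jac}(b) to a partition of the coordinates into blocks of size at most $\lfloor m/L\rfloor$. We also apply it to the coordinates in $U_{\ell'}(\theta)$, of which there are at most $4m\theta\le\lfloor m/L\rfloor$. W.h.p., all columns of all Jacobians have norm at most $C$ and, for $\ell'\ge1$,
\begin{equation}\label{J}
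\|J_{\ell,0}\|^2\le C(1+dL/m),\qquad \|J_{\ell,\ell'}\|^2\le CL,\qquad \|(J_{\ell,\ell'})_{\cdot\,,U_{\ell'}(\theta)}\|\le C .
\end{equation}
Since $\lambda L/m\le\tau^2$ and $\lambda\le m\tau^3$, it follows that
\begin{equation}\label{J0}
r_0^2\|J_{\ell,0}\|^2\le C\tau^2,\qquad r_0^2\|J_{\ell,0}\|_F^2\le C\lambda\le Cm\tau^3 .
\end{equation}

Let $B$ be an $\cF_{\ell-1}$-measurable matrix, and let $h=h_{\ell-1}(x_0)$. Given $\cF_{\ell-1}$ and $t_\ell$, the matrix $W_\ell$ has the law of $t_\ell h^\top/|h|^2+\Gamma(I-hh^\top/|h|^2)$, with $\Gamma$ standard Gaussian. For a finite level $\alpha$, the first term restricted to the rows $U_\ell(\alpha)$ has norm at most $4\sqrt{|U_\ell(\alpha)|}$. By \eqref{chevet}, with conditional probability at least $1-e^{-\sqrt m}$,
\begin{equation}\label{rows}
\|(W_\ell B)_{U_\ell(\alpha)}\|\le C\big(\sqrt{m\bar\alpha}\,\|B\|+\|B\|_F\big).
\end{equation}
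For $\alpha=\infty$, the same bound follows by applying \eqref{chevet} to $W_\ell$ given $\cF_{\ell-1}$.

\emph{Test (T1).} Take $B=J_{\ell-1,0}$ in \eqref{rows}, and sum the squares over $\ell$. By \eqref{J0}, $r_0^2\|G_{U(\alpha)}\|^2\le CN\bar\alpha\tau^2$. The bound on $|U(\alpha)|$ was proved above.

\emph{Test (T2).} Given $\cF_{\ell-1}$, the vectors $g_j$ of layer $\ell$ are independent with law $\cN(0,\Sigma_\ell)$, and $\mathrm{tr}\,\Sigma_\ell\le Cd$. The formula for the variance of a Gaussian quadratic form gives $\|\E[Y_jY_j^\top\mid\cF_{\ell-1}]\|\le2\|\Sigma_\ell\|^2$. W.h.p., $|Y_j|\le Cd\log m$ for all $j$. Apply \eqref{chernoff} to the matrices $Y_jY_j^\top\ind\{|Y_j|\le Cd\log m\}$. W.h.p., for all $\ell$,
\[
\Big\|\sum_{j\text{ in layer }\ell}Y_jY_j^\top\Big\|\le C\big(m\|\Sigma_\ell\|^2+d^2\log^3m\big).
\]
By \eqref{J0}, the left side of (T2) is at most $C(m\tau^4+\lambda^2\log^3m)\le\lambda^3$.

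\emph{Test (T3).} Each entry of $M$ or $b$ is, given the earlier layers, a centered Gaussian of variance at most $C/m$. So w.h.p.\ all entries have modulus at most $C\sqrt{\log m/m}$. By \eqref{J} and \eqref{rows}, each of the $L^2$ blocks of $M$ has norm at most $C\sqrt L$, and each block of $M_{UU}$ has norm at most $C\sqrt\theta$. Hence $\|M\|^2\le CL^3$ and $\|M_{UU}\|^2\le CL^2\theta$.

\emph{Test (T4).} Let $j$ lie in layer $\ell$, and let $j'\ne j$ lie in a layer at most $\ell$. Both rows of $M$ vanish on the columns of layers $\ell,\dots,L$, so only the $\cF_{\ell-1}$-measurable part of $U$ is involved. On that part, $M_{jU}=w^\top B$. Here $w$ is the row of $W_\ell$ belonging to $j$, and $B$ is $\cF_{\ell-1}$-measurable with $\|B\|\le C\sqrt{L/m}$ by \eqref{J}. Given $\cF_{\ell-1}$ and the other rows of $W_\ell$, the inner product in (T4) is a centered Gaussian. Its standard deviation is at most
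\[
\|B\|\,|M_{j'U}|\le C\sqrt{L/m}\,\sqrt{L\theta\log m}.
\]
By a union bound, w.h.p.\ all these inner products have modulus at most $CL\sqrt{\theta/m}\,\log m$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:lazy}}\label{A4}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (b).} The verifier outputs $0$ if $m<m_0$, if $\nabla=0$, or if a test fails. Otherwise it outputs
\[
\hat r=\min\big\{r_0,\ (|f(x_0)|-1/\lambda)_+/|\nabla|\big\}.
\]
By Proposition~\ref{prop:sound}, $|v|<\hat r$ implies $|f(x_0+v)-f(x_0)|<|f(x_0)|$. Hence $\hat r\le r_*$ for every network. A random network passes the tests w.h.p., by Proposition~\ref{prop:complete}. By Proposition~\ref{prop:true}, $1/\lambda=o_\P(|f(x_0)|)$ and $\rl=\Theta_\P(d^{-1/2})=o_\P(\sqrt{\lambda/d})$. Therefore $\hat r=(1+o_\P(1))\min\{\rl,\tau\}$, and $\tau=r_c/\log^8m$.

\emph{Certifiable regime.} The condition $d\ge L\sqrt m\,\lambda^5$ says that $\sqrt{\lambda/d}\le\tau$. Then $\hat r=(1+o_\P(1))\rl$, and w.h.p.\ $r_1:=(|f(x_0)|+1/\lambda)/|\nabla|\le r_0$. Proposition~\ref{prop:sound}, applied to $v=-r_1\sgn(f(x_0))\nabla/|\nabla|$, gives $r_*\le r_1=(1+o_\P(1))\rl$. So $\hat r/r_*\to1$ in probability.

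\emph{Part (a).} The claim on $\rl$ was just used. If $dL\le m$, the claim on $r_*$ is Proposition~\ref{prop:true}. If $dL>m$, we are in the certifiable regime, where $r_*=(1+o_\P(1))\rl$.

\emph{Part (c).} We may assume $\varepsilon\le\min\{1/100,1/K\}$. Take $n=\lfloor m^{\varepsilon/100}\rfloor$ and $r=m^\varepsilon r_c$. For $L\le m^{1/7}$ we have $n^{20}m^\varepsilon L^{3/2}\le m^{1/4}$, so \eqref{range} holds. Given $mL$ CLWE samples, build the network of Theorem~\ref{thm:plant}, run the verifier, and accept if $\hat r>r$. This takes time polynomial in $n$.

In the planted case, w.h.p.\ $f$ takes both signs at distance $r$ from $x_0$. Then $r_*\le r$, so we accept with probability $o(1)$. In the null case, we accept with exactly the probability that $\hat r>r$ on a random network. If this probability stayed bounded away from zero along a sequence of widths, we could supply those widths and the other parameters as advice and contradict Assumption~\ref{ass}.

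\emph{Uncertifiable regime.} Combine (a) with (c) for $\varepsilon/2$, and note that $r_c\sqrt d=(d/(L\sqrt m))^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
We may assume $\varepsilon\le\min\{\eta/4,1/100,1/K\}$. Take $n=\lfloor m^{\varepsilon/100}\rfloor$. Let $\mathcal G$ be the event that $|a|$ and all $\|W_\ell\|$ are at most $3\sqrt m$, and that training moves $a$ and each $W_\ell$ by at most $R$. This event can be checked in polynomial time, and it holds w.h.p.\ for a random network. Let $f'$ be the trained network. On $\mathcal G$, replacing the layers one at a time gives
\begin{equation}\label{move}
|f'(x)-f(x)|\le(L+1)(4\sqrt2)^LR\,|x|\le m^{o(1)}R\qquad\text{for }|x|\le2 .
\end{equation}

For (a), take $r=m^{-1/4+\varepsilon}\sqrt R\le m^{-\varepsilon}$, which satisfies \eqref{range}. Build a network from the CLWE samples, train it, and accept if $\mathcal G$ holds and the verifier outputs more than $r$. In the planted case, the spikes of Theorem~\ref{thm:plant} have height at least $cm^{2\varepsilon}R/n$, which dominates \eqref{move}. So on $\mathcal G$, except with probability $o(1)$, $f'$ takes both signs at distance $r$ from $x_0$. We therefore accept with probability $o(1)$. By Assumption~\ref{ass}, the same is true in the null case, which proves (a).

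For (b), take $r=m^{-\varepsilon/2}$, which also satisfies \eqref{range}. Accept if $\mathcal G$ holds and the certifier outputs less than $m^{1/2-\varepsilon}$. The planted spikes now have height at least $cm^{1/2-\varepsilon}/n$, which again dominates \eqref{move}. So on $\mathcal G$, except with probability $o(1)$,
\[
\frac{f'(x_0+v)-f'(x_0-v)}{2r}\ge\frac{c\,m^{1/2-\varepsilon/2}}n>m^{1/2-\varepsilon}.
\]
We accept with probability $o(1)$ in the planted case, and hence also in the null case.
\end{proof}

\end{document}
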